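\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\def\R{\mathbb{R}}
\def\X{\mathbb{X}}
\def\Y{\mathbb{Y}}
\def\A{\mathbb{A}}
\def\Z{\mathbb{Z}}
\def\E{\mathbb{E}}
\def\PP{\mathbb{P}}
\def\F{\mathcal{F}}
\def\M{\mathcal{M}}
\def\I{\mathbf{I}}
\def\a{\alpha}
\def\ee{\varepsilon}

\begin{document}

\title{Average-Cost Optimality Equations for POMDPs under Detectability and Stabilizability Conditions with Applications to Inventory Control and Unstable Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For partially observable Markov decision processes (POMDPs) with general state spaces, the average-cost optimality equation is usually derived from the ergodicity of the hidden process under every policy. This paper replaces ergodicity with detectability: two priors, which the observations can hardly tell apart, must lead to overlapping distributions. The costs are inf-compact, and the transition kernel is continuous in total variation. Together with stabilizability, communication, and moment growth conditions, detectability implies that the discounted relative value functions are pointwise bounded and lower semi-equicontinuous and that the optimality equation holds. These functions are nowhere continuous if the hidden state space is not compact. The optimality equation follows for every finite detectable POMDP whose underlying MDP is communicating. For finite irreducible models with uncontrolled dynamics, detectability is necessary and sufficient for the existence of bounded solutions for all costs. Under density and moment assumptions on the noises, the equation is also proved for setup-cost inventory control with inaccurate records and for stabilizable, possibly exponentially unstable, Lipschitz systems with costs of quadratic growth and noisy or quantized measurements of the whole state.
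\end{abstract}

\section{Introduction}\label{sec:intro}

For a Markov decision process (MDP) with one-step costs $\bar c$ and transition probabilities $q,$ the average-cost optimality equation (ACOE) is
\begin{equation}\label{eq:acoe}
w^*+u(p)=\bar c(p,\phi(p))+\int u(p')q(dp'|p,\phi(p))
=\min_{a}\Big[\bar c(p,a)+\int u(p')q(dp'|p,a)\Big].
\end{equation}
Its solution $u$ is usually obtained as a limit of the discounted relative value functions $u_\a.$ If these functions are pointwise bounded, the limit satisfies an inequality \cite{FKZ12,Sch}. The classic route to the equation requires in addition that they are equicontinuous \cite[Section 5.5]{HLL}. Feinberg, Kasyanov, and Liang \cite{FKL}, in their study of Fatou's lemma for varying measures, showed that a one-sided property, lower semi-equicontinuity, can be used instead.

Partially observable MDPs (POMDPs) form a large class of problems in which only the one-sided property can hold. A POMDP reduces to an MDP whose state is the posterior distribution of the hidden state. If the costs grow at infinity, a small mass placed far away makes $u_\a$ arbitrarily large, so $u_\a$ is nowhere continuous. On the other hand, $u_\a$ is concave and nonnegative, so adding mass never lowers it. It remains to estimate how much a small added mass can raise $u_\a.$ We show that a single estimate of this kind yields both lower semi-equicontinuity and boundedness.

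Boundedness is the main difficulty for average-cost POMDPs; see the survey \cite{ABFGM}. For finite models, the known sufficient conditions are of renewal type \cite{FAM}, or they make a posterior started from one prior dominate a multiple of a posterior started from another prior \cite{Hsu,HCA,Pla}. For general state spaces, Borkar and Budhiraja \cite{BB} assume positive densities and a Lyapunov condition under all controls. Stettner \cite{Ste} assumes that the transition probabilities are uniformly comparable. Demirci, Kara, and Y\"uksel \cite{DKY} assume that the state space is compact and that the filter is a contraction. These three sets of conditions exclude systems that have to be stabilized by feedback. An example is inventory control with backorders and inaccurate records, whose discounted version is treated in \cite{FKZ16}. Average costs for a partially observed lost-sales model are studied in \cite{BCS}.

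Linear-quadratic-Gaussian theory does not need stability. It needs only stabilizability and detectability. This paper proves a result of this type for POMDPs with Borel spaces. Theorem~\ref{thm:main} derives the ACOE from detectability, stabilizability, communication, and a moment growth condition, provided that the costs are inf-compact and the kernel is continuous in total variation. The hidden process may be transient under some policies. The theorem and its proof give the following results, which to the best of our knowledge are new.
\begin{itemize}
\item A finite detectable POMDP, whose underlying MDP is communicating, has a bounded solution to the ACOE. Observation matrices with linearly independent rows suffice for detectability. For uncontrolled irreducible dynamics, detectability is also necessary for solvability for all costs (Theorem~\ref{thm:finite}).
\item The ACOE holds for inventory control with setup costs, linear holding and backorder costs, and inaccurate records. The demand has a density whose translates overlap, and the demand and record errors have moments of an order greater than two. Either the order capacity is finite and exceeds the mean demand, or it is unlimited and the errors are additive (Theorem~\ref{thm:inv}).
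\item Under the same assumptions on the noises, the ACOE holds for Lipschitz systems in $\R^d$ with costs of quadratic growth, if the system is stabilizable by state feedback and the sensor measures the whole state. The system may be exponentially unstable (Theorem~\ref{thm:lip}).
\end{itemize}

The proof uses several known ideas. Detectability for nonlinear filters is due to van Handel \cite{vH}, and our condition is a quantitative, controlled relative of his notion. Exponential filter stability for finite observable POMDPs is proved in \cite{GMR}. Concavity is combined with domination of posteriors in \cite{Hsu,HCA,Pla}. We also use Doeblin's splitting of a common part of two measures and the Hellinger affinity. The new step is domination up to a remainder. The multiple grows linearly in time, while the remainder decays exponentially. This leads to an inequality $S\le(1-\ee)S+C\sqrt{S+1}$ for the size $S$ of the relative values.

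Section~\ref{sec:known} recalls known results and describes the model. Section~\ref{sec:main} states the main theorem. Section~\ref{sec:dom} establishes the domination of posteriors, and Section~\ref{sec:proof} proves the main theorem. Sections~\ref{sec:finite} and \ref{sec:appl} treat finite models and applications.

\section{Known Results on Optimality Equations and POMDPs}\label{sec:known}

For a finite measure $\sigma,$ we write $|\sigma|$ for its total mass and $\sigma(f)$ for $\int f\,d\sigma.$ The total variation norm is $\|\cdot\|,$ and $\I$ is the indicator. The \emph{overlap} of probability measures $\rho$ and $\rho'$ is $|\rho\wedge\rho'|=\inf_E[\rho(E)+\rho'(E^c)].$ This formula shows that, for stochastic kernels $K,K'$ and a random pair $(x,x')$ with marginal distributions $p,p',$
\begin{equation}\label{eq:overlap}
|K(\cdot|x)\wedge K'(\cdot|x')|\ge\ee\ \text{ on an event of probability }\beta
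\quad\Longrightarrow\quad |pK\wedge p'K'|\ge\ee\beta .
\end{equation}

\subsection{Optimality equations under lower semi-equicontinuity}

\begin{definition}[{\cite[Definition 3.7]{FKL}}]
A family of real-valued functions on a metric space is \emph{lower semi-equicontinuous} if, for every point $p$ and every $\ee>0,$ the point $p$ has a neighborhood on which $f>f(p)-\ee$ for all members $f$ of the family.
\end{definition}

Consider an MDP whose state space $\Z$ and action space $\A$ are Borel subsets of Polish spaces and whose costs $\bar c$ are nonnegative. Let $v_\a$ be the optimal expected total cost for the discount factor $\a\in[0,1),$ and let
\[
m_\a:=\inf_{\Z}v_\a,\qquad u_\a:=v_\a-m_\a,\qquad w_\a:=(1-\a)m_\a .
\]
The average cost of a policy is the upper limit of its expected $n$-step cost divided by $n.$ Let $w^*$ be the infimum of average costs over all policies and initial states. Stationary policies are nonrandomized and Borel measurable.

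\medskip\noindent\textbf{Assumption W*.} The kernel $q$ is weakly continuous, and the restriction of $\bar c$ to $\mathcal K\times\A$ is inf-compact (has compact level sets) for each compact $\mathcal K\subset\Z.$

\medskip\noindent\textbf{Assumption B.} $w^*<\infty,$ and $\sup_{\a\in[0,1)}u_\a(p)<\infty$ for all $p\in\Z.$

\medskip\noindent\textbf{Assumption LEC} for a sequence $\a_n\uparrow1.$ The sequence $\{u_{\a_n}\}$ (i) is lower semi-equicontinuous, (ii) converges pointwise, and (iii) is asymptotically uniformly integrable with respect to each measure $q(\cdot|p,a).$
\medskip

An integrable majorant suffices for \textbf{LEC}(iii). Under Assumption \textbf{W*}, the function $v_\a$ is lower semi-continuous and satisfies the discounted optimality equation, whose minimum is attained by a stationary $\a$-discount optimal policy $\phi_\a$ \cite[Theorem 2]{FKZ12}.

\begin{theorem}[{\cite[Theorems 7.2 and 7.5]{FKL}}]\label{thm:FKL}
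Under Assumptions \textbf{W*}, \textbf{B}, and \textbf{LEC}, equations \eqref{eq:acoe} hold with $u=\lim_n u_{\a_n}$ and some stationary policy $\phi.$ The average cost of $\phi$ equals $w^*=\lim_{\a\uparrow1}(1-\a)v_\a(p)$ for every initial state $p.$
\end{theorem}

Condition \textbf{LEC}(ii) can be obtained by passing to a subsequence. This is a known fact on epi-convergence \cite{DSW}, and we include its short proof.

\begin{lemma}\label{lem:ascoli}
A pointwise bounded lower semi-equicontinuous sequence $\{f_n\}$ on a separable metric space has a pointwise convergent subsequence.
\end{lemma}

\begin{proof}
Choose a subsequence along which $\inf_O f_n$ converges in $[-\infty,\infty]$ for every set $O$ from a countable base. Given $p$ and $\ee>0,$ there is such a set with $f_n(p)-\ee\le\inf_Of_n\le f_n(p)$ for all $n.$ Hence the upper and lower limits of $f_n(p)$ along the subsequence differ by at most $\ee.$
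\end{proof}

\subsection{POMDPs and their reduction to MDPs}

The hidden state space $\X,$ the observation space $\Y,$ and the action space $\A$ are Borel subsets of Polish spaces. The initial state $x_0$ has a prior distribution $p.$ At time $t$ an action $a_t$ is selected on the basis of $y_1,\ldots,y_t$ and earlier actions. The cost $c(x_t,a_t)\in[0,\infty)$ is incurred, and $(x_{t+1},y_{t+1})$ is drawn from a stochastic kernel $K(dx',dy|x_t,a_t).$ Let $P(dx'|x,a)$ be the marginal of $K$ on $\X.$ We write $c_a,$ $K_a,$ and $P_a$ when the action is fixed. For a nonrandomized policy $\pi,$ let $pK^\pi_t$ be the distribution of $(x_t,y_1,\ldots,y_t),$ and let $pO^\pi_t$ be the distribution of $(y_1,\ldots,y_t).$

Fix a measurable weight function $W:\X\to[1,\infty).$

\medskip\noindent\textbf{Assumption C.} (i) The function $c$ is inf-compact on $\X\times\A;$

(ii) the kernel $K(\cdot|x,a)$ is continuous in $(x,a)$ in total variation;

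(iii) for each compact $\A_0\subset\A$ there is $b<\infty$ such that $c_a+P_aW\le bW$ for all $a\in\A_0.$
\medskip

Let $\M_W$ be the set of finite measures $\sigma$ on $\X$ with $\sigma(W)<\infty.$ Let $\Z$ be the set of probability measures in $\M_W$ with the topology of weak convergence. The \emph{belief MDP} has the state space $\Z$ and the costs $\bar c(p,a):=p(c_a).$ Its transition probability $q(\cdot|p,a)$ is the distribution of the posterior of $x_1$ given $y_1.$ This distribution is concentrated on $\Z$ in view of \textbf{C}(iii). The state of the belief MDP at time $t$ is denoted by $p_t.$ For a given prior, each policy for one of the two models corresponds to a policy for the other with the same expected costs at all times; see \cite[Chapter 10]{BS} and \cite{FKZ22}.

The next lemma is a simple case of the results in \cite{FKZ16,FKZ22,KSY}.

\begin{lemma}\label{lem:W}
Let Assumption \textbf{C} hold. If $(p_n,a_n)\to(p,a)$ in $\Z\times\A,$ then $\|p_nK_{a_n}-pK_a\|\to0.$ For each $\lambda<\infty$ there is a compact set $\A_\lambda$ such that $\bar c(p,a)\le\lambda$ implies $a\in\A_\lambda.$ The belief MDP satisfies Assumption \textbf{W*}.
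\end{lemma}

\begin{proof}
The first claim follows from Skorokhod's representation and \textbf{C}(ii). The set $\A_\lambda$ is the projection of $\{c\le\lambda\}$ on $\A.$ The function $\bar c$ is lower semi-continuous by Fatou's lemma for weakly converging measures \cite[Theorem 2.8]{FKL}. These two facts give the required inf-compactness. Finally, disintegrate $p_nK_{a_n}$ and $pK_a$ with respect to a common measure on $\Y.$ Every subsequence has a further subsequence along which the sections converge in total variation almost everywhere, and their masses converge in $L^1.$ The generalized dominated convergence theorem gives the weak continuity of $q.$
\end{proof}

Suppose that $v_\a$ is finite. Extend $u_\a$ to $\M_W$ by $u_\a(\sigma):=|\sigma|u_\a(\sigma/|\sigma|)$ and $u_\a(0):=0.$ For a finite measure $\rho(dx,dy)=\rho^y(dx)\lambda(dy)$ with $\rho(W)<\infty,$ put
\[
\widehat u_\a(\rho):=\int_\Y u_\a(\rho^y)\lambda(dy).
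\]
By homogeneity, this integral does not depend on the choice of $\lambda.$ The discounted optimality equation takes the form
\begin{equation}\label{eq:dcoe}
u_\a(\sigma)+w_\a|\sigma|=\min_{a\in\A}\big[\sigma(c_a)+\a\widehat u_\a(\sigma K_a)\big],\qquad\sigma\in\M_W .
\end{equation}
Let $v^\pi_\a(x)\ge m_\a$ be the discounted cost of a POMDP policy $\pi$ when $x_0=x.$ Then $u_\a(\sigma)=\inf_\pi\sigma(v_\a^\pi-m_\a)$ is an infimum of nonnegative linear functionals. Therefore,
\begin{equation}\label{eq:concave}
u_\a(\sigma+j)\ge u_\a(\sigma)+u_\a(j)\ge u_\a(\sigma),\qquad \widehat u_\a(\sigma K_a)\le u_\a(\sigma P_a),\qquad \sigma,j\in\M_W .
\end{equation}
In particular, $u_\a$ and $\widehat u_\a$ are monotone.

\section{Optimality Equations for Detectable and Stabilizable POMDPs}\label{sec:main}

Fix a number $r>1,$ and let $\Z_R:=\{p\in\Z:p(W)\le R\}.$

\medskip\noindent\textbf{Assumption Det} (detectability). There are an integer $N\ge1$ and $\ee\in(0,1]$ such that, for all $p,p'\in\Z$ and all nonrandomized policies $\pi,$
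\begin{equation}\label{eq:det}
|pO^\pi_N\wedge p'O^\pi_N|-|pK^\pi_N\wedge p'K^\pi_N|\le1-\ee .
\end{equation}

\noindent\textbf{Assumption Stab} (stabilizability). There are a stationary policy $\psi$ for the belief MDP and constants $B,R\ge1$ such that, for each $p\in\Z,$ the expected total cost incurred under $\psi$ before the first time $t\ge0$ with $p_t\in\Z_R$ is at most $Bp(W)^{1/r}.$

\medskip\noindent\textbf{Assumption Com} (communication). There is a finite convex combination $M$ of kernels $P_{a_1}\cdots P_{a_n},$ $n\ge0,$ such that, for each $\lambda<\infty,$
\[
\inf\big\{|\delta_xMK_a\wedge\delta_{x'}K_a|:\ W(x)\le\lambda,\ c(x',a)\le\lambda\big\}>0 .
\]

\noindent\textbf{Assumption G} (growth of moments). There are a measurable function $\zeta:\A\to[1,\infty)$ and $\a_0\in[\frac12,1)$ such that, for each $\kappa>1$ and some $b=b(\kappa)<\infty,$

(i) $c_a^r\le b(W+\zeta(a))$ and $P_aW\le\kappa W+b\zeta(a)$ for all $a\in\A;$

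(ii) $\E^{\phi_\a}_p\zeta(a_t)\le b\kappa^tp(W)$ for all $p\in\Z,$ $\a\in[\a_0,1),$ and $t\ge0.$

\begin{remark}
Inequality \eqref{eq:det} excludes only one situation: two priors produce almost the same observations, while their posteriors stay almost mutually singular. It holds if the state is observed, because then its left-hand side is zero. It also holds if the kernel mixes, because then the second overlap is bounded away from zero. Assumption \textbf{G}(ii) is automatic if $\zeta$ is bounded. If $c$ is bounded, then Assumptions \textbf{Stab} and \textbf{G} hold with $W\equiv\zeta\equiv1$ for every $r>1.$
\end{remark}

\begin{theorem}[ACOE for detectable and stabilizable POMDPs]\label{thm:main}
Let Assumptions \textbf{C}, \textbf{Det}, \textbf{Stab}, \textbf{Com}, and \textbf{G} hold, and let $\gamma:=(1-1/r)/2.$ Then:
\begin{itemize}
\item[{\rm(i)}] there is $C<\infty$ such that, for all $\a\in[\a_0,1)$ and $p,p'\in\Z,$
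\begin{equation}\label{eq:bounds}
u_\a(p)\le Cp(W)^{1/r},\qquad u_\a(p')\ge u_\a(p)-C\|p-p'\|^\gamma p(W)^{1-\gamma};
\end{equation}
\item[{\rm(ii)}] the belief MDP satisfies Assumption \textbf{B}, and every sequence $\a_n\uparrow1$ has a subsequence satisfying Assumption \textbf{LEC};
\item[{\rm(iii)}] equations \eqref{eq:acoe} hold on $\Z$ with a stationary policy $\phi$ and a nonnegative, concave, lower semi-continuous function $u$ satisfying the bounds \eqref{eq:bounds}. For every prior $p\in\Z,$ the policy $\phi$ is average-cost optimal, and its average cost is $w^*=\lim_{\a\uparrow1}(1-\a)v_\a(p).$
\end{itemize}
\end{theorem}

\begin{remark}
Suppose that $\X$ is not compact. Then $\inf_ac(x,a)$ is unbounded because of \textbf{C}(i). By \eqref{eq:dcoe},
\[
u_\a((1-\beta)p+\beta\delta_x)\ge\beta\inf_{a}c(x,a)-w_\a,\qquad\beta\in(0,1).
\]
Thus $u_\a$ is unbounded in every neighborhood of every point, even for the total variation norm. The same is true for every nonnegative solution of \eqref{eq:acoe}. Results that require equicontinuity in either of these topologies do not apply to such models.
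\end{remark}

\section{Domination of Posterior Distributions}\label{sec:dom}

In this section Assumptions \textbf{C} and \textbf{Det} hold. Fix a nonrandomized policy $\pi,$ a number $L\ge1,$ and measures $\sigma,j\in\M_W$ such that $\sigma\ne0$ and $\nu:=\sigma+j$ is a probability measure. Let $\PP$ and $\E$ correspond to the prior $\nu$ and the policy $\pi.$ Let $\F_t$ be the $\sigma$-field generated by $y_1,\ldots,y_t,$ and let $\nu_t$ be the conditional distribution of $x_t$ given $\F_t.$ Relations between random objects hold $\PP$-almost surely.

Consider a random measure $\xi(dx)=f(x,y_1,\ldots,y_t)\nu_t(dx),$ where $f\ge0$ is bounded and measurable. Its unnormalized update at time $n\ge t$ is
\[
(\Lambda_n\xi)(E):=\E\big[f(x_t,y_1,\ldots,y_t)\I\{x_n\in E\}\,\big|\,\F_n\big].
\]
This is a random measure of the same form at time $n.$ Updating is additive and monotone, commutes with multiplication by bounded nonnegative $\F_t$-measurable variables, and can be carried out one step at a time. Also, $\Lambda_n\nu_t=\nu_n,$ and $|\Lambda_n\xi|,$ $n\ge t,$ is a martingale. If $\pi'$ is the continuation of $\pi$ after $y_1,\ldots,y_t,$ then
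\begin{equation}\label{eq:update}
(\Lambda_n\xi)(dx)\,\PP(dy_{t+1}\cdots dy_n|\F_t)=\xi K^{\pi'}_{n-t}(dx,dy_{t+1}\cdots dy_n).
\end{equation}

Put $\sigma_t:=\Lambda_t\sigma.$ For the prior $\sigma/|\sigma|,$ the distribution of the observations on $\F_t$ has the density $|\sigma_t|/|\sigma|$ with respect to $\PP,$ and the posterior is $\sigma_t/|\sigma_t|.$

We construct remainders $j_t,$ multiples $\Theta_t,$ and a stopping time $\tau$ recursively. Start with $j_0:=j$ and $\Theta_0:=1.$ Suppose that the construction has not stopped before time $t.$ If $|j_t|>L|\sigma_t|,$ set $\tau:=t.$ Otherwise, set $\theta_t:=|j_t|/|\sigma_t|\le L,$ where $0/0:=0,$ and
\begin{equation}\label{eq:rec}
d_t:=\begin{cases}\theta_{t+1-N},&\text{if $N$ divides }t+1,\\0,&\text{otherwise,}\end{cases}
\qquad \Theta_{t+1}:=\Theta_t+d_t,\qquad j_{t+1}:=(\Lambda_{t+1}j_t-d_t\sigma_{t+1})^+ .
\end{equation}
Thus, every $N$ steps, the part of the remainder lying below a multiple of $\sigma_{t+1}$ is removed. Set $\tau:=\infty$ if the construction never stops. Set $j_t:=0$ for $t>\tau$ and $d_t:=0$ for $t\ge\tau.$ For $t\le\tau$ write $\omega_t:=\Theta_t\sigma_t+j_t.$

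\begin{lemma}[Domination with an exponentially small remainder]\label{lem:dom}
Let $\varrho:=(1-\ee^2/4)^{1/(2N)}.$ Then the following statements hold for all $t\ge0$:
\begin{itemize}
\item[{\rm(i)}] on $\{\tau\ge t\},$ $\Theta_t\le1+Lt$ and $j_t\le\nu_t\le\omega_t\le L(t+2)\nu_t;$ on $\{\tau>t\},$ $\Lambda_{t+1}\omega_t\le\omega_{t+1};$
\item[{\rm(ii)}] $\E|j_t|\le2\varrho^t\sqrt{L|j|}$ and $\E[d_t|\sigma_{t+1}|]\le4\varrho^t\sqrt{L|j|};$
\item[{\rm(iii)}] $\PP(\tau<\infty)\le|j|+1/L;$
\item[{\rm(iv)}] $\E[\Phi;\tau>t]\le L(t+2)\,|\sigma|\,\E^\pi_{\sigma/|\sigma|}\Phi$ for every measurable $\Phi=\Phi(y_1,\ldots,y_t)\ge0.$
\end{itemize}
\end{lemma}

\begin{proof}
(i) The bound on $\Theta_t$ holds because $d_t\le L.$ On $\{\tau>t\},$ formula \eqref{eq:rec} gives
\[
j_{t+1}\le\Lambda_{t+1}j_t\le d_t\sigma_{t+1}+j_{t+1}.
\]
The second inequality means that $\Lambda_{t+1}\omega_t\le\omega_{t+1}.$ Since $\omega_0=\nu,$ induction gives $j_t\le\Lambda_tj\le\nu_t\le\omega_t.$ Finally, $\sigma_t\le\nu_t$ implies $\omega_t\le(\Theta_t+1)\nu_t.$

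(ii) By the Cauchy--Schwarz inequality, $\Psi_t:=\sqrt{|j_t||\sigma_t|}$ is a supermartingale. We claim that, if $N$ divides $t,$ then
\begin{equation}\label{eq:contr}
\E[\Psi_{t+N}|\F_t]\le\varrho^N\Psi_t .
\end{equation}
It suffices to consider the event $\{\tau>t,\ j_t\ne0\}.$ On this event,
\[
j_{t+N}\le(\Lambda_{t+N}j_t-\theta_t\sigma_{t+N})^+\le\Lambda_{t+N}j_t .
\]
Let $h$ and $g$ be the first and the second overlaps in \eqref{eq:det} for the priors $j_t/|j_t|$ and $\sigma_t/|\sigma_t|$ and the continuation policy.

Suppose that $g\ge\ee/2.$ Since $\theta_t\sigma_t$ has the mass $|j_t|,$ formula \eqref{eq:update} gives $\E[|j_{t+N}|\,|\F_t]\le(1-g)|j_t|.$ By the Cauchy--Schwarz inequality, the left-hand side of \eqref{eq:contr} is at most $\sqrt{1-\ee/2}\,\Psi_t\le\varrho^N\Psi_t.$

Suppose that $g<\ee/2.$ Then $h\le1-\ee/2.$ The variables $f:=|\Lambda_{t+N}j_t|/|j_t|$ and $f':=|\sigma_{t+N}|/|\sigma_t|$ are the conditional densities of the two distributions of observations. Therefore,
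\[
\E[\Psi_{t+N}|\F_t]\le\Psi_t\,\E\big[\sqrt{(f\wedge f')(f\vee f')}\,\big|\,\F_t\big]\le\Psi_t\sqrt{h(2-h)}\le\varrho^N\Psi_t .
\]
This proves \eqref{eq:contr}.

On $\{\tau>t\}$ we have $|j_t|\le\sqrt L\,\Psi_t.$ Hence, for $t\ge1,$
\[
\E|j_t|\le\E[|j_{t-1}|;\tau>t-1]\le\sqrt L\,\E\Psi_{t-1}\le\varrho^{t-N}\sqrt{L|j|}.
\]
Since $\varrho^{-N}\le2$ and $|j|\le1,$ the first bound holds for all $t\ge0.$ If $N$ divides $t+1$ and $t':=t+1-N,$ then
\[
\E[d_t|\sigma_{t+1}|]\le\E[\theta_{t'}|\sigma_{t+1}|;\tau>t']\le\E|j_{t'}|,
\]
which gives the second bound.

(iii) On $\{\tau=t\}$ we have $1=|\sigma_t|+|\Lambda_tj|\le(1+1/L)|\Lambda_tj|.$ Optional stopping for the nonnegative martingale $|\Lambda_tj|$ gives $\PP(\tau<\infty)\le(1+1/L)|j|.$

(iv) On $\{\tau>t\}$ we have $1\le|\omega_t|\le(\Theta_t+L)|\sigma_t|\le L(t+2)|\sigma_t|.$ Multiply by $\Phi$ and take expectations.
\end{proof}

\section{Boundedness and Lower Semi-Equicontinuity of Relative Values}\label{sec:proof}

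In this section Assumptions \textbf{C}, \textbf{Det}, \textbf{Stab}, and \textbf{Com} hold. The letter $C$ denotes finite constants that do not depend on $\a,$ $L,$ time, or the measures involved.

\subsection{Preliminary bounds}

By increasing $R,$ we may assume that $\Z_R\ne\emptyset.$ Consider the policy that uses a fixed action on $\Z_R$ and follows $\psi$ elsewhere. By \textbf{C}(iii) and \textbf{Stab}, the conditional expected cost from a visit to $\Z_R$ until the next visit is bounded by a constant $\bar w.$ Hence the $n$-step cost from $p\in\Z_R$ is at most $n\bar w,$ and $v_\a\le\bar w/(1-\a)$ on $\Z_R.$ Consequently,
\begin{equation}\label{eq:w}
w^*\le\bar w,\qquad 0\le w_\a\le\bar w,\qquad S=S_\a:=\sup_{\Z_R}u_\a<\infty .
\end{equation}
Put $H=H_\a:=S_\a+B\ge1$ and $s:=1-1/r.$ The goal is to bound $S_\a$ uniformly in $\a.$ Following $\psi$ until $\Z_R$ is reached and acting optimally afterwards gives
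\begin{equation}\label{eq:apriori}
u_\a(\xi)\le S|\xi|+B|\xi|^s\xi(W)^{1-s}\le H|\xi|^s\xi(W)^{1-s},\qquad\xi\in\M_W .
\end{equation}

From now on, the construction of Section~\ref{sec:dom} is applied to the policy $\pi$ that computes the posteriors from the prior $\sigma/|\sigma|$ and applies $\phi_\a$ to them. Here we use a Borel version of the Bayes update with values in $\Z.$ The action $a_t$ attains the minimum in \eqref{eq:dcoe} for $\sigma_t.$ By \eqref{eq:update}, $\widehat u_\a(\xi K_{a_t})=\E[u_\a(\Lambda_{t+1}\xi)|\F_t].$ Iterating \eqref{eq:dcoe}, we obtain
\begin{equation}\label{eq:opt}
\sum_{t<n}\a^t\E\sigma_t(c_{a_t})+\a^n\E u_\a(\sigma_n)\le u_\a(\sigma)+n\bar w .
\end{equation}

Assumption \textbf{G} will be used only through the following property. The factor $H^r$ in it is needed for Theorem~\ref{thm:lip}.

\medskip\noindent\textbf{Property M.} There is $\a_0\in[\frac12,1)$ such that, for each $\kappa>1$ and some $C=C(\kappa),$ the inequalities
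\begin{align}
\E[W(x_t);\tau\ge t]+\E[c(x_t,a_t)^r;\tau>t]&\le CL\kappa^tH^r\nu(W),\label{eq:M1}\\
\a^t\E[\nu_t(W)^{1/r};\tau\ge t]+\a^t\E[c(x_t,a_t);\tau>t]&\le CL\kappa^t\big(\nu(W)+u_\a(\sigma)\big)\label{eq:M2}
\end{align}
hold for all $\a\in[\a_0,1),$ all $t\ge0,$ and all $\sigma,j,L$ as in Section~\ref{sec:dom}.

\begin{lemma}\label{lem:GM}
Assumption \textbf{G} implies Property \textbf{M}.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:dom}(iv) and \textbf{G}(ii), $e_t:=\E[\zeta(a_t);\tau>t]\le L(t+2)b\kappa^t\nu(W).$ By \textbf{G}(i), the numbers $e'_t:=\E[W(x_t);\tau\ge t]$ satisfy $e'_0=\nu(W)$ and $e'_{t+1}\le\kappa e'_t+be_t.$ Thus $e_t+e'_t\le CL(t+2)^2\kappa^t\nu(W).$ Since $\kappa>1$ is arbitrary, the polynomial factor can be absorbed. This gives \eqref{eq:M1} without the factor $H^r.$ Inequality \eqref{eq:M2} follows because $\nu_t(W)^{1/r}\le\nu_t(W)$ and $c\le1+c^r.$
\end{proof}

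\subsection{The cost of added mass}

\begin{lemma}[One-sided modulus of continuity]\label{lem:mod}
Under Property \textbf{M}, for all $\a\in[\a_0,1)$ and $\sigma,j\in\M_W,$
\[
u_\a(\sigma+j)-u_\a(\sigma)\le CH^2|j|^\gamma\,\big((\sigma+j)(W)\big)^{1-\gamma}.
\]
\end{lemma}

\begin{proof}
For $\sigma=0$ this follows from \eqref{eq:apriori}. Let $\sigma\ne0.$ By homogeneity we may assume that $\nu=\sigma+j$ is a probability measure. Take $L=1$ and define
\[
D_t:=u_\a(\omega_t)-\Theta_tu_\a(\sigma_t)\ge0,\qquad t\le\tau .
\]
We have to estimate $D_0.$ On $\{\tau>t\},$ equation \eqref{eq:dcoe}, the monotonicity of $u_\a,$ and Lemma~\ref{lem:dom}(i) give
\begin{align*}
u_\a(\omega_t)&\le\omega_t(c_{a_t})-w_\a|\omega_t|+\a\E[u_\a(\omega_{t+1})|\F_t],\\
u_\a(\sigma_t)&=\sigma_t(c_{a_t})-w_\a|\sigma_t|+\a\E[u_\a(\sigma_{t+1})|\F_t].
\end{align*}
All terms are finite by \eqref{eq:apriori} and \textbf{C}(iii). Subtract $\Theta_t$ times the equality from the inequality. Since $w_\a\ge0,$
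\[
D_t\le j_t(c_{a_t})+\a\E[D_{t+1}+u_\a(d_t\sigma_{t+1})|\F_t]\qquad\text{on }\{\tau>t\}.
\]
We have $D_t\le u_\a(\omega_t)\le H(t+2)\nu_t(W).$ Hence \eqref{eq:M1} with $\kappa<1/\a$ shows that $\a^t\E[D_t;\tau\ge t]\to0.$ Iteration yields
\begin{equation}\label{eq:D0}
D_0\le\sum_{t\ge0}\Big(\E[j_t(c_{a_t});\tau>t]+\E[u_\a(d_t\sigma_{t+1});\tau>t]+\E[u_\a(\omega_t);\tau=t]\Big).
\end{equation}
Note that $d_t\le1$ and that $|\omega_t|\le(t+2)|j_t|$ on $\{\tau=t\}.$ By H\"older's inequality, \eqref{eq:apriori}, and Lemma~\ref{lem:dom}(i), the three integrands are bounded, respectively, by
\[
|j_t|^s\nu_t(c_{a_t}^r)^{1-s},\qquad H(d_t|\sigma_{t+1}|)^s\nu_{t+1}(W)^{1-s},\qquad H(t+2)|j_t|^s\nu_t(W)^{1-s}.
\]
Apply H\"older's inequality to the expectations, and use Lemma~\ref{lem:dom}(ii) and \eqref{eq:M1}. The $t$th term of \eqref{eq:D0} is at most
\[
CH(t+2)\big(\varrho^t\sqrt{|j|}\big)^s\big(\kappa^tH^r\nu(W)\big)^{1-s}.
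\]
Choose $\kappa>1$ with $\varrho^s\kappa<1.$ Since $r(1-s)=1,$ summation gives $D_0\le CH^2|j|^{s/2}\nu(W)^{1-s}.$ It remains to recall that $\gamma=s/2$ and $\nu(W)\ge1.$
\end{proof}

Lemma~\ref{lem:mod} contains the unknown quantity $H^2.$ However, it can be applied to the exponentially small remainder after a time of order $\log H.$ This gives an estimate in which the coefficient of $S$ is almost $|j|$ and the other terms are of a lower order.

\begin{lemma}\label{lem:key}
Under Property \textbf{M}, for all $\a\in[\a_0,1),$ $L\ge1,$ and $\sigma,j\in\M_W,$ the measure $\nu=\sigma+j$ satisfies
\begin{equation}\label{eq:key}
u_\a(\nu)\le S\big(|j|+|\nu|/L\big)+CL^2\sqrt H\,\big(\nu(W)+u_\a(\sigma)\big).
\end{equation}
\end{lemma}

\begin{proof}
As before, we may assume that $\sigma\ne0$ and $|\nu|=1.$ For every $n\ge0,$ equation \eqref{eq:dcoe} implies
\[
u_\a(\nu)\le\sum_{t<n}\a^t\E[c(x_t,a_t);\tau>t]+\sum_{t\le n}\a^t\E[u_\a(\nu_t);\tau=t]+\a^n\E[u_\a(\nu_n);\tau>n].
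\]
By the first inequality in \eqref{eq:apriori}, Lemma~\ref{lem:dom}(iii), and \eqref{eq:M2}, the two sums together are at most
\[
S(|j|+1/L)+C(\kappa)L(n+1)\kappa^n\big(\nu(W)+u_\a(\sigma)\big).
\]
On $\{\tau>n\},$ Lemmas~\ref{lem:dom}(i) and \ref{lem:mod} give
\[
u_\a(\nu_n)\le u_\a(\omega_n)\le L(n+1)u_\a(\sigma_n)+CH^2|j_n|^\gamma\big(L(n+2)\nu_n(W)\big)^{1-\gamma}.
\]
By \eqref{eq:opt}, the first term contributes at most $L(n+1)(u_\a(\sigma)+n\bar w).$ Fix $\kappa_1>1$ and $\varrho_1$ with $\varrho^\gamma\kappa_1<\varrho_1<1.$ By H\"older's inequality, Lemma~\ref{lem:dom}(ii), and \eqref{eq:M1}, the second term contributes at most
\[
CH^2\big(\varrho^n\sqrt L\big)^\gamma\big(L^2(n+2)\kappa_1^nH^r\nu(W)\big)^{1-\gamma}\le CL^2H^{r+2}\varrho_1^n\nu(W).
\]
Let $n$ be the smallest nonnegative integer with $H^{r+2}\varrho_1^n\le1,$ and let $\kappa:=\varrho_1^{-1/(4r+8)}.$ Then $n\le1+C\log H$ and $\kappa^n\le\kappa H^{1/4}.$ Hence $(n+1)^2\kappa^n\le C\sqrt H,$ and \eqref{eq:key} follows.
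\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:GM}, Property \textbf{M} holds.

(i) Fix $\a\in[\a_0,1).$ Choose $p^*\in\Z$ with $u_\a(p^*)\le1,$ and let $a:=\phi_\a(p^*).$ By \eqref{eq:dcoe},
\[
p^*(c_a)+\a\widehat u_\a(p^*K_a)\le1+\bar w .
\]
In particular, $a$ lies in the compact set $\A_{1+\bar w},$ which does not depend on $\a.$

By \eqref{eq:dcoe} and \eqref{eq:concave}, $u_\a(\xi)\le\xi(c_{a'})+u_\a(\xi P_{a'})$ for all $\xi\in\M_W$ and $a'\in\A.$ Let $p\in\Z_R.$ Iterate this inequality along the finitely many sequences of actions that form $M,$ and use concavity and \textbf{C}(iii). We get $u_\a(p)\le C+u_\a(pM).$ One more step with the action $a$ gives
\[
u_\a(p)\le C+\widehat u_\a(\rho),\qquad\text{where }\rho:=pMK_a\text{ satisfies }\rho(W)\le C .
\]
By Markov's inequality, $p(W\le2R)\ge\frac12$ and $p^*(c_a\le2+2\bar w)\ge\frac12.$ Apply \textbf{Com} and \eqref{eq:overlap} to an independent pair with the marginals $p$ and $p^*.$ The measure $\chi:=\rho\wedge p^*K_a$ has mass at least $\ee_0,$ where $\ee_0\in(0,1]$ does not depend on $\a$ and $p.$ By monotonicity, $\widehat u_\a(\chi)\le2(1+\bar w).$

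Disintegrate $\chi$ and $\rho$ with respect to the marginal of $\rho$ on $\Y.$ Apply \eqref{eq:key} with $\sigma=\chi^y,$ $j=\rho^y-\chi^y,$ and $L=2/\ee_0,$ and integrate in $y.$ This yields $\widehat u_\a(\rho)\le(1-\ee_0/2)S+C\sqrt H.$ Taking the supremum over $p\in\Z_R,$ we obtain
\[
S\le(1-\ee_0/2)S+C\sqrt{S+B}.
\]
Since $S<\infty,$ it follows that $\sup_{\a\in[\a_0,1)}H_\a<\infty.$

The first bound in \eqref{eq:bounds} now follows from \eqref{eq:apriori}. The second follows from $u_\a(p')\ge u_\a(p\wedge p')$ and Lemma~\ref{lem:mod} with $\sigma=p\wedge p'$ and $j=(p-p')^+.$ The same argument applied to sections, together with H\"older's inequality, gives
\begin{equation}\label{eq:hat}
\widehat u_\a(\rho)\le\widehat u_\a(\rho')+C\|\rho-\rho'\|^\gamma\rho(W)^{1-\gamma}
\end{equation}
for all finite measures $\rho,\rho'$ on $\X\times\Y$ with finite $W$-moments.

(ii) Assumption \textbf{B} follows from \eqref{eq:w}, from \eqref{eq:bounds}, and from $u_\a\le v_{\a_0}$ for $\a<\a_0.$

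Suppose that the family $\{u_\a:\a\in[\a_0,1)\}$ is not lower semi-equicontinuous at some $p\in\Z.$ Then there are $\beta>0,$ beliefs $p^{(n)}\to p,$ and discount factors $\a_n\ge\a_0$ such that $u_{\a_n}(p^{(n)})\le u_{\a_n}(p)-\beta.$ Let $a^{(n)}:=\phi_{\a_n}(p^{(n)}).$ The costs $\bar c(p^{(n)},a^{(n)})\le u_{\a_n}(p)+\bar w$ are bounded. By Lemma~\ref{lem:W}, we may assume that $a^{(n)}$ converges to some $a\in\A.$ Equation \eqref{eq:dcoe} and inequality \eqref{eq:hat} give
\[
\beta\le\bar c(p,a)-\bar c(p^{(n)},a^{(n)})+C\|pK_a-p^{(n)}K_{a^{(n)}}\|^\gamma\,p(P_aW)^{1-\gamma}.
\]
By Lemma~\ref{lem:W} and the lower semi-continuity of $\bar c,$ the upper limit of the right-hand side is nonpositive. This contradiction proves \textbf{LEC}(i). Lemma~\ref{lem:ascoli} gives \textbf{LEC}(ii) for a subsequence. Condition \textbf{LEC}(iii) holds because $u_\a(p')\le Cp'(W)$ and $\int p'(W)q(dp'|p,a)=p(P_aW)<\infty.$

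(iii) Apply Theorem~\ref{thm:FKL} and Lemma~\ref{lem:W}. Nonnegativity, concavity, and the bounds \eqref{eq:bounds} pass to the pointwise limit. The limit of a lower semi-equicontinuous sequence is lower semi-continuous.
\end{proof}

\begin{remark}\label{rem:M}
The proof shows that Theorem~\ref{thm:main} holds with Property \textbf{M} in place of Assumption \textbf{G}.
\end{remark}

\section{Optimality Equations for Finite POMDPs}\label{sec:finite}

Let $\X,$ $\Y,$ and $\A$ be finite. The model is \emph{communicating} if, for all $x,x'\in\X,$ some sequence of actions leads from $x$ to $x'$ with positive probability. This is the usual property of the underlying completely observed MDP.

\begin{definition}
Priors $p$ and $p'$ form an \emph{ambiguous pair} if there is a nonrandomized policy $\pi$ such that, for all $t\ge1,$ $pO^\pi_t=p'O^\pi_t,$ while $pK^\pi_t$ and $p'K_t^\pi$ are mutually singular. A finite model without ambiguous pairs is called \emph{detectable}.
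\end{definition}

For instance, let $K(x',y|x,a)=P(x'|x,a)Q(y|a,x'),$ and let the vectors $Q(\cdot|a,x'),$ $x'\in\X,$ be linearly independent for each $a.$ Then $pO_1^\pi=p'O_1^\pi$ implies $pK_1^\pi=p'K_1^\pi.$ Such a model is detectable for arbitrary transition matrices.

\begin{theorem}[ACOE for finite POMDPs]\label{thm:finite}
\mbox{}
\begin{itemize}
\item[{\rm(i)}] Let a finite model be communicating and detectable. Then, for every cost function, the functions $u_\a$ are uniformly bounded, and \eqref{eq:acoe} has a concave H\"older continuous solution.
\item[{\rm(ii)}] Let $K$ not depend on actions, and let $P$ be irreducible. Then the ACOE has a bounded solution for every finite action set and every cost function if and only if the model is detectable. Solvability for the single problem $\A=\X,$ $c(x,a)=\I\{x\ne a\},$ already implies detectability.
\end{itemize}
\end{theorem}

Irreducible hidden chains with ambiguous pairs go back to Kaijser \cite{Kai}. The related problem of unique ergodicity of an uncontrolled filter is solved in \cite{CvH}. The following example shows that statement (i) applies when exact domination of posteriors fails. It also shows that detectability under just one policy is not sufficient.

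\begin{example}
Let $\X=\{0,1\}.$ At each step the decision-maker guesses the state, pays $1$ for a wrong guess, and chooses whether to flip the state. A sensor reports the new state correctly with probability $2/3.$ This model is communicating and detectable. The function $v_\a$ vanishes exactly at the point masses. A posterior started from a point mass remains a point mass, and all other posteriors keep full support. Thus a posterior started from a minimizer of $v_\a$ never dominates a positive multiple of a posterior started from a maximizer, and \cite[Assumption 1]{Hsu} fails.

Now make the sensor optional, and charge $1$ for each use. Still $m_\a=0.$ For the uniform prior, after at most $n$ uses of the sensor, the conditional probability of a wrong guess is at least $2^{-n-1}.$ Hence the value at this prior is at least $\a^T\min\{n,T2^{-n-1}\}$ for all $n$ and $T.$ It tends to infinity as $\a\uparrow1,$ and Assumption \textbf{B} fails.
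\end{example}

\begin{proof}[Proof of Theorem~\ref{thm:finite}]
(i) Assumptions \textbf{C}, \textbf{Stab}, and \textbf{G} hold with $W\equiv\zeta\equiv1$ and $r=2.$ Choose a connecting sequence of actions for each pair of states, and let $M$ be the average of the corresponding products. All entries of $M$ are positive, which implies \textbf{Com}.

Suppose that \textbf{Det} fails. For each $N,$ the left-hand side of \eqref{eq:det} is continuous in $(p,p'),$ and there are finitely many $N$-step policies. Hence it attains the value $1$ at some $(p^N,p'^N,\pi^N).$ For this triple, the distributions of observations coincide and the joint distributions are mutually singular at time $N.$ The same holds at all times $t\le N,$ because applying a common kernel cannot reduce an overlap. Choose a subsequence along which the priors converge and the policies are eventually constant on each finite horizon. The limit is an ambiguous pair, which is a contradiction. Theorem~\ref{thm:main} now applies. Since $W\equiv1,$ the second bound in \eqref{eq:bounds} is two-sided.

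(ii) Sufficiency follows from (i). For necessity, consider the guessing problem, and let $V_n$ be its optimal $n$-step cost. A bounded solution to the ACOE with a constant $w$ implies that $V_n(p)-nw$ is bounded in $n$ and $p.$ Since actions do not affect the dynamics,
\[
V_n(p)=\sum_{t<n}\Big(1-\sum_{\mathbf y\in\Y^t}\max_{x}pK_t(x,\mathbf y)\Big).
\]
Suppose that $p$ and $p'$ form an ambiguous pair, and let $t\ge1.$ For each $\mathbf y,$ the vectors $pK_t(\cdot,\mathbf y)$ and $p'K_t(\cdot,\mathbf y)$ have disjoint supports and the same mass $pO_t(\mathbf y).$ The maximal entry of their sum is therefore smaller than the sum of their maximal entries by at least $pO_t(\mathbf y)/\#\X.$ Hence
\[
V_n\Big(\frac{p+p'}2\Big)\ge\frac{V_n(p)+V_n(p')}2+\frac{n-1}{2\,\#\X},
\]
which contradicts the boundedness of $V_n-nw.$
\end{proof}

\section{Applications to Inventory Control and Unstable Systems}\label{sec:appl}

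Let $\X=\Y=\R^d$ with a norm $|\cdot|,$ and let $\A$ be a closed subset of a Euclidean space. Consider the system
\begin{equation}\label{eq:sys}
x_{t+1}=f(x_t,a_t)+\xi_{t+1},\qquad y_{t+1}\sim Q(\cdot|x_{t+1}),
\end{equation}
where $f$ is Lipschitz continuous, $\xi_1,\xi_2,\ldots$ are independent copies of a random vector $\xi,$ and $Q$ is a stochastic kernel.

\medskip\noindent\textbf{Assumption N.} (i) The vector $\xi$ has a density $\varphi$ such that $\int\min\{\varphi(x),\varphi(x+z)\}dx>0$ for all $z\in\R^d;$

(ii) $\E|\xi|^k<\infty$ and $\sup_x\int|y-x|^kQ(dy|x)<\infty$ for some $k>2.$
\medskip

Condition (i) holds if the density is positive everywhere or, for $d=1,$ on a half-line. No continuity or nondegeneracy of $Q$ is required. For example, the sensor may add noise or round the state to a lattice.

For $n\ge1$ and a distribution $p$ with mean $\mu(p),$ put
\[
\langle p\rangle_n:=p(|x|^n)^{1/n},\qquad z_n(p):=p(|x-\mu(p)|^n)^{1/n}.
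\]
Then $\langle p\rangle_n\le|\mu(p)|+z_n(p)\le3\langle p\rangle_n.$

\begin{lemma}\label{lem:noise}
Let Assumption \textbf{N} hold, let $c$ be inf-compact, and let $W(x)=1+|x|^n$ with $1\le n\le k.$ Then Assumptions \textbf{C}{\rm(ii)}, \textbf{Det}, and \textbf{Com} hold. In addition, under every policy,
\begin{equation}\label{eq:spread}
\E[z_k(p_{t+1})^k|\F_t]\le C,\qquad t\ge0 .
\end{equation}
\end{lemma}

\begin{proof}
Translation is continuous in $L^1.$ This implies \textbf{C}(ii). It also shows that the integral in \textbf{N}(i) is bounded away from zero for $z$ in bounded sets. For $z=f(x,a)-f(x',a),$ this integral equals $|\delta_xK_a\wedge\delta_{x'}K_a|.$ Hence \textbf{Com} holds with $M$ equal to the identity.

We verify \textbf{Det} with $N=1.$ Fix $p,p',$ and $a.$ If the first overlap in \eqref{eq:det} is smaller than $\frac12,$ then so is the left-hand side. Otherwise, couple the two processes so that $y_1=y_1'$ with probability at least $\frac12.$ The expectations of $|y_1-f(x_0,a)|$ and $|y'_1-f(x'_0,a)|$ are at most $C_1:=\E|\xi|+\sup_x\int|y-x|Q(dy|x).$ By Markov's inequality, $|f(x_0,a)-f(x_0',a)|\le16C_1$ with probability at least $\frac14.$ By \eqref{eq:overlap}, the second overlap in \eqref{eq:det} is bounded below by a positive constant.

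Finally, $z_k(p_{t+1})^k\le2^k\int|x-y_{t+1}|^kp_{t+1}(dx),$ and \eqref{eq:spread} follows from \textbf{N}(ii).
\end{proof}

To verify \textbf{Stab}, we use the standard drift criterion. Suppose that $F\ge0,$ $\beta>0,$ and
\begin{equation}\label{eq:drift}
\int F(p')q(dp'|p,\psi(p))\le F(p)-\beta\,\bar c(p,\psi(p)),\qquad p\notin\Z_R .
\end{equation}
Then the expected cost incurred under $\psi$ before reaching $\Z_R$ is at most $F(p)/\beta.$

\subsection{Inventory control with inaccurate records}

The inventory level follows $x_{t+1}=x_t+a_t-D_{t+1},$ where the demands are independent copies of a random variable $D\ge0,$ and negative levels are backorders. The decision-maker sees only the records $y_t.$ This is \eqref{eq:sys} with $d=1$ and $\xi=-D.$ The one-step cost is
\[
c(x,a)=c_0\I\{a>0\}+c_1a+\E h(x+a-D),\qquad h(x)=h_+x^++h_-x^-,
\]
where $c_0\ge0$ and $c_1,h_+,h_->0.$ The hidden process is transient if, for example, nothing is ever ordered.

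\begin{theorem}[ACOE for inventory control with inaccurate records]\label{thm:inv}
Let Assumption \textbf{N} and one of the following conditions hold:
\begin{itemize}
\item[{\rm(a)}] $\A=[0,\bar a]$ with $\E D<\bar a<\infty;$
\item[{\rm(b)}] $\A=[0,\infty),$ and $y_t=x_t+\eta_t$ with independent identically distributed errors $\eta_t$ that are independent of $x_0$ and the demands.
\end{itemize}
Then the conclusions of Theorem~\ref{thm:main} hold with $W(x)=1+|x|^k$ and $r=k/2.$
\end{theorem}

\begin{proof}
The function $c$ is lower semi-continuous, has bounded level sets, and is at most $C(1+|x|+a).$ For each $\kappa>1$ there is $b$ with $|x+z|^k\le\kappa|x|^k+b|z|^k.$ These facts and Lemma~\ref{lem:noise} give Assumptions \textbf{C}, \textbf{Det}, \textbf{Com}, and \textbf{G}(i) with $\zeta(a)=1+a^k.$

Fix $a^\circ\in\A$ with $a^\circ>\E D>0,$ and let $\psi(p):=a^\circ\I\{\mu(p)<0\}.$ Let $F(p):=p(x^2)+z_k(p).$ Under an action $a,$ the expected second moment changes by $2\mu(p)(a-\E D)+\E(a-D)^2.$ Together with \eqref{eq:spread}, this shows that, for some $\beta_1>0,$ the expected change of $F$ under $\psi$ is at most
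\[
C-\beta_1\big(|\mu(p)|+z_k(p)\big)\le C-\beta_1\langle p\rangle_k .
\]
Since $\bar c(p,\psi(p))\le C(1+\langle p\rangle_k),$ inequality \eqref{eq:drift} holds for large $R.$ Since $F(p)\le Cp(W)^{2/k},$ Assumption \textbf{Stab} holds.

It remains to verify \textbf{G}(ii). In case (a), $\zeta$ is bounded. In case (b), let $\Delta:=2c_0/h_++1,$ and suppose that $a:=\phi_\a(p)>\Delta.$ Consider the following policy. It orders $a-\Delta$ at time $0.$ It adds $\Delta$ to the first record, which reproduces the record seen by the optimal policy. At time $1$ it orders $\Delta$ more than the optimal policy, and afterwards it follows that policy. With $X:=x_0+a-\Delta-D_1,$ the change in the discounted cost is at most
\[
c_0+\E[h(X)-h(X+\Delta)]\le-\tfrac12h_+\Delta+(h_++h_-)\Delta\,\PP(X<0).
\]
This change is nonnegative by optimality. By Markov's inequality, $\PP(X<0)\le(\E D+p(x^-))/(a-\Delta).$ Hence $\phi_\a(p)\le C(1+p(x^-))$ for all $p$ and $\a.$ Since $x_t^-\le x_0^-+D_1+\cdots+D_t,$ Jensen's inequality gives
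\[
\E^{\phi_\a}_p\zeta(a_t)\le C\big(1+\E_p^{\phi_\a}(x_t^-)^k\big)\le C(1+t)^kp(W).\qedhere
\]
\end{proof}

\subsection{Unstable systems with costs of quadratic growth}

For exponentially unstable systems with a polynomial weight, Assumption \textbf{G}(i) fails. In this case the moments required by Property \textbf{M} can be extracted from the discounted optimality equation.

\begin{theorem}[ACOE for stabilizable Lipschitz systems]\label{thm:lip}
Let system \eqref{eq:sys} satisfy Assumption \textbf{N} and the following conditions with some $C_0\ge1$ and $\lambda\in(0,1)$:
\begin{itemize}
\item[{\rm(a)}] there is a measurable $g:\R^d\to\A$ with $|f(x,g(x))|\le\lambda|x|+C_0$ and $|g(x)|\le C_0(1+|x|);$
\item[{\rm(b)}] $c\ge0$ is lower semi-continuous, and $(|x|^2+|a|^2)/C_0-C_0\le c(x,a)\le C_0(1+|x|^2+|a|^2).$
\end{itemize}
Then there are $r\in(1,k/2]$ and $\a_0<1$ such that the conclusions of Theorem~\ref{thm:main} hold with $W(x)=1+|x|^{2r}.$
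\end{theorem}

Every stabilizable linear system satisfies condition (a) in a suitable norm.

\begin{proof}
For every $r\in(1,k/2],$ condition (b) and Lemma~\ref{lem:noise} give Assumptions \textbf{C}, \textbf{Det}, and \textbf{Com}. By Remark~\ref{rem:M}, it suffices to verify \textbf{Stab} and Property \textbf{M}. Until $r$ is chosen, the constants $C,$ $C_2,$ $C_3,$ and $B$ do not depend on $r.$

\emph{Step 1: stabilizability.} Let $\psi(p):=g(\mu(p)).$ Under this action,
\[
|x_1|\le\lambda|\mu(p)|+C(1+|x_0-\mu(p)|+|\xi_1|).
\]
By convexity, $\E|\mu(p_1)|^2\le\E|x_1|^2\le\lambda|\mu(p)|^2+C_2(1+z_{2r}(p)^2).$ Let $F(p):=|\mu(p)|^2+(C_2+1)z_{2r}(p)^2.$ By \eqref{eq:spread}, the expected change of $F$ is at most
\[
C-(1-\lambda)|\mu(p)|^2-z_{2r}(p)^2\le C-\tfrac12(1-\lambda)\langle p\rangle_{2r}^2 .
\]
Both $F(p)$ and $\bar c(p,\psi(p))$ are at most $C(1+\langle p\rangle^2_{2r}).$ Hence \eqref{eq:drift} gives \textbf{Stab} with a constant $B$ independent of $r.$ The number $m_\a=\inf_xv_\a(\delta_x)$ does not depend on $r,$ so the same bound $w_\a\le\bar w$ can be used for all $r.$

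\emph{Step 2: moments under discount optimal policies.} Consider the policy $\phi_\a$ and a prior $p\in\Z.$ Write $U_t:=u_\a(p_t),$ $\mu_t:=\mu(p_t),$ and $z_t:=z_k(p_t).$ By \eqref{eq:apriori},
\begin{equation}\label{eq:U}
U_t\le H+B\langle p_t\rangle^2_{2r}\le H+2B(|\mu_t|^2+z_t^2).
\end{equation}
By \eqref{eq:dcoe} and condition (b),
\begin{equation}\label{eq:U2}
(|\mu_t|^2+|a_t|^2)/C_0+\a\E[U_{t+1}|\F_t]\le U_t+\bar w+C_0 .
\end{equation}
Fix $\a_0\in(1-1/(2BC_0),1),$ and put $\lambda_0:=(1-1/(2BC_0))/\a_0\in[\frac12,1).$ Let $\a\ge\a_0$ and $t\ge1.$ Bounding $|\mu_t|^2$ from below by means of \eqref{eq:U}, we obtain from \eqref{eq:U2} that
\[
\E[U_{t+1}|\F_t]\le Y_t:=\lambda_0U_t+C(H+z_t^2),
\]
where we take $C\ge1.$ The first inequality in \eqref{eq:U}, the Lipschitz continuity of $f,$ and \eqref{eq:U2} give
\[
\E[U_{t+1}^{k/2}|\F_t]^{2/k}\le H+B\,\E[|x_{t+1}|^k|\F_t]^{2/k}\le H+C(1+|\mu_t|^2+z_t^2+|a_t|^2)\le C_3Y_t .
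\]
Define $\theta\in(0,1]$ by $1/r=1-\theta+2\theta/k.$ Interpolation between the last two bounds gives $\E[U_{t+1}^r|\F_t]^{1/r}\le C_3^\theta Y_t.$ Now fix $r$ so close to $1$ that $\lambda_1:=C_3^\theta\lambda_0<1.$ Minkowski's inequality and \eqref{eq:spread} yield
\[
(\E U_{t+1}^r)^{1/r}\le\lambda_1(\E U_t^r)^{1/r}+CH,\qquad t\ge1 .
\]
Also, $U_0^r\le H^rp(W),$ and \eqref{eq:U} and \eqref{eq:U2} give
\[
\E U_1^r\le C(H^r+\E|x_1|^{2r})\le C(H^r+p(W)+|a_0|^{2r})\le CH^rp(W).
\]
Thus $\sup_t\E U_t^r\le CH^rp(W).$ By \eqref{eq:U2} and \eqref{eq:spread},
\begin{equation}\label{eq:mom}
\sup_{t\ge0}\E^{\phi_\a}_p\big[|x_t|^{2r}+|a_t|^{2r}\big]\le CH^rp(W).
\end{equation}

\emph{Step 3: Property \textbf{M}.} Return to the setting of Section~\ref{sec:proof}, and let $p:=\sigma/|\sigma|$ and $n\in\{2,2r\}.$ For $t\ge1,$ the $k$th moment of $y_t-x_t$ is bounded under all priors and policies. Apply Lemma~\ref{lem:dom}(iv) to $\Phi=|y_t|^n+|a_t|^n,$ or to $\Phi=|a_0|^n$ if $t=0.$ We get
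\begin{equation}\label{eq:transfer}
\E[1+|x_t|^n+|a_t|^n;\tau>t]\le CL(t+2)\Big(\nu(W)+|\sigma|\,\E_p^{\phi_\a}\big[|x_t|^n+|a_t|^n\big]\Big).
\end{equation}
Since $f$ is Lipschitz and $\{\tau\ge t+1\}=\{\tau>t\},$ the same bound holds for $\E[1+|x_{t+1}|^n;\tau\ge t+1].$

For $n=2r,$ these bounds, \eqref{eq:mom}, and condition (b) give \eqref{eq:M1}. For $n=2,$ inequality \eqref{eq:opt} and condition (b) give
\[
\a^t|\sigma|\,\E_p^{\phi_\a}\big[|x_t|^2+|a_t|^2\big]\le C(u_\a(\sigma)+t+1).
\]
Moreover, $\nu_0(W)^{1/r}\le\nu(W).$ For $t\ge1$ we have $\nu_t(W)^{1/r}\le1+2\nu_t(|x|^2)+2z_k(\nu_t)^2,$ and $\E z_k(\nu_t)^2\le C$ by \eqref{eq:spread}. Combined with \eqref{eq:transfer}, these inequalities give \eqref{eq:M2}.
\end{proof}

\end{document}
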